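# Smoothing Compositional Logic Losses without Losing Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) translate a logical constraint into a max–min loss. For atoms of the form $v_i\le c$, their loss is monotone under entailment. It is not smooth, and the usual smoothings are not monotone. We determine the price of having both properties, up to logarithmic factors, for translations that pass polynomially many real numbers continuously up the parse tree. Suppose such a translation on $n$ variables passes $d$ numbers, is monotone, and has a unit margin between satisfied and clearly violated constraints. Then some CNF with $O(nd)$ clauses has a loss whose $\ell_\infty$ curvature $\kappa$ satisfies $1+\kappa=\Omega\big(n/(\log^4 n\,\log(nd))\big)$. Conversely, changing only the atomic costs of the max–min loss gives an exact, monotone loss of curvature $O(n\log n)$, whatever the size of the formula. Logarithmic curvature becomes possible if either monotonicity or compositionality is dropped. Finally, if atoms $v_i\ge c$ are also allowed, then for every finite $d$ a monotone translation of this kind gives all bounded constraints the same loss. All results are unconditional.

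## 1 Introduction

A common way to give a neural network symbolic knowledge is to turn a logical constraint into a loss (Xu et al., 2018; Fischer et al., 2019). Most translations are *compositional*: they assign costs to atoms and combine them along the formula. Li et al. (2023) combine the costs with dual variables, which at their optimum evaluate conjunction by a maximum and disjunction by a minimum. A main advantage is *monotonicity*: a stronger constraint never has a smaller loss. Their convergence proof (Appendix G of that paper), however, assumes a smooth objective, and a max–min loss has kinks.

The standard repair gives up monotonicity. For example, let
$$\alpha:=(v_1\le 0),\qquad \beta:=\bigwedge_{j=2}^n (v_1\le 0\ \vee\ v_j\le 0),$$
so that $\alpha$ entails $\beta$. Replace max and min by log-sum-exp with inverse temperature $\omega$, and let $v_2,\dots,v_n$ grow. The cost of $\beta$ tends to the cost of $\alpha$ plus $\ln(n-1)/\omega$, so the weaker constraint is penalized more.

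One may hope to do better by letting each subformula carry auxiliary variables along with its cost. Known impossibility results concern scalar connectives (Bellman & Giertz, 1973; Varnai & Dimarogonas, 2020) and do not exclude this. They also do not exclude a smooth loss built from nonsmooth connectives. We show that such a loss exists, and that polynomially many auxiliary variables improve on it by at most logarithmic factors.

Our contributions are: 1) a structure theorem showing that a continuous compositional translation that respects logical equivalence and carries $d$ numbers inspects a one-sided formula along only $d$ chains, and becomes trivial on bounded two-sided formulas; 2) a near-linear lower bound on the $\ell_\infty$ curvature of monotone translations with polynomial $d$ and unit margin; 3) new atomic costs for one-sided formulas with which the translation of Li et al. matches this bound up to logarithmic factors.

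## 2 Compositional Translations

### 2.1 Logical Constraints

Let $v\in\mathbb R^n$, $n\ge2$, be the model outputs of interest. A *one-sided formula* is built by $\wedge$ and $\vee$ from atoms $v_i\le c$ with $c\in\mathbb R$. A *two-sided formula* may also use atoms $v_i\ge c$. We write $\models$ for satisfaction and entailment, and $\equiv$ for equivalence.

For one-sided $\alpha$, define $s_\alpha(v)$ by evaluating atoms as $v_i-c$, conjunction as max, and disjunction as min. With its dual variables optimized, the loss of Li et al. is $S_\alpha=\max(s_\alpha,0)$. By induction on $\alpha$,
$$v-t\mathbf 1\models\alpha\iff t\ge s_\alpha(v).\tag{1}$$
Hence $\alpha\models\beta$ implies $s_\alpha\ge s_\beta$.

### 2.2 Translations and Their Properties

A *translation* assigns a continuous function $L_\alpha:\mathbb R^n\to\mathbb R$ to each formula $\alpha$.

**(A) Width.** A translation is *compositional of width $d$* if, for each fixed $v$, formulas have states $[\![\alpha]\!]\in\mathbb R^d$ such that:

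- the state of an atom is continuous in its threshold $c$;
- the state of a conjunction or disjunction, of any arity, is a continuous function of the states of its operands;
- $L_\alpha(v)$ is a continuous function of $[\![\alpha]\!]$.

All these maps may depend arbitrarily on $v$ and $n$, and need not be efficiently computable. The loss $S$, the sum–product loss of Fischer et al., continuous t-norms and log-sum-exp have width one. A recursive neural encoder of formulas has width equal to its embedding dimension.

**(B) Monotonicity.** A translation is *monotone* if $\alpha\models\beta$ implies $L_\alpha\ge L_\beta$. It is then *invariant*: $\alpha\equiv\beta$ implies $L_\alpha=L_\beta$.

**(C) Margin.** A translation has *unit margin* if $L_\beta(v)-L_\alpha(v)\ge1$ whenever $S_\alpha(v)=0$ and $S_\beta(v)\ge1$. This fixes the scale. It is *exact* if $L_\alpha\ge0$ and $L_\alpha(v)=0$ precisely when $v\models\alpha$. Our lower bound does not assume exactness.

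**(D) Curvature.** Put $\Delta_h^2F(v)=F(v+h)-2F(v)+F(v-h)$ and
$$\kappa(F)=\sup_{v,\ h\ne0}\frac{|\Delta_h^2F(v)|}{\|h\|_\infty^2}.$$
This is the worst smoothness constant of $w\mapsto F(v+wu)$ over linear models whose outputs are each 1-Lipschitz in the parameter $w$. The norm is also the one in which $S_\alpha$ measures distance to the constraint.

### 2.3 What an Invariant Translation Can See

A *chain* is a set of points that is totally ordered coordinatewise. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $L$ be an invariant translation of one-sided formulas, compositional of width $d$. Fix thresholds $c_0<\dots<c_N$ and let $G=\bigwedge_i(v_i\le c_N)$. For each $v$ there is a union $P(v)$ of at most $d$ chains in $\{c_0,\dots,c_N\}^n$ with the following property. If $\alpha$ and $\beta$ use only these thresholds, entail $G$, and have the same truth value at every point of $P(v)$, then $L_\alpha(v)=L_\beta(v)$.*

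*Remarks.* Along a chain, the number of violating points is computed by max for $\wedge$ and min for $\vee$. On these formulas, $L$ is therefore a function of $d$ max–min losses with recalibrated atoms. In this sense the connectives of Li et al. are forced at every width.

Their monotonicity theorem (Li et al., 2023, Theorem 2) needs the atoms to be one-sided. The formulas $(v_1\le0\vee v_1\ge2)\wedge(v_1\le1)$ and $v_1\le0$ are equivalent, but at $v_1=2$ their max–min hinge costs are 1 and 2. No finite width repairs this, even approximately, as we prove in Appendix B.

**Theorem 2.** *Let $L$ be a compositional translation of two-sided formulas, of any finite width. Fix $v$, and suppose $|L_\alpha(v)-L_\beta(v)|\le\eta$ whenever $\alpha\equiv\beta$. Then $|L_\alpha(v)-L_\bot(v)|\le3\eta$ for every $\alpha$ with a bounded solution set and every unsatisfiable $\bot$.*

*Remarks.* Finite width is the obstruction. The probability that a Gaussian perturbation of $v$ violates $\alpha$ is monotone and continuous in the thresholds, and it does distinguish bounded constraints. In Sections 3 and 4, all formulas are one-sided.

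## 3 A Lower Bound on Curvature

### 3.1 The Main Bound

Our main result is proved in Appendix C.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $L$ be a monotone translation of one-sided formulas on $n$ variables, compositional of width $d$ and with unit margin. Then some CNF $\alpha$ with at most $3nd$ clauses satisfies*
$$1+\kappa(L_\alpha)\ \ge\ \frac{c\,n}{\log^4 n\cdot\log(nd)}.$$

*Remarks.* Polylogarithmic curvature on all CNFs thus requires width $2^{n/\operatorname{polylog}n}$. A translation with $|L_\alpha-S_\alpha|\le\varepsilon$ acquires unit margin when lengths are measured in units of $3\varepsilon$ and losses in units of $\varepsilon$. At polynomial width, a monotone $\varepsilon$-approximation of $S$ therefore has curvature $\Omega(n/(\varepsilon\log^5n))$.

The proof rests on a tangency forced by monotonicity. If $\alpha\models\beta$ and the two formulas agree on $P(v')$, then $L_\alpha-L_\beta$ is nonnegative and vanishes at $v'$, so it grows only quadratically. From this we deduce that some inspected point persists, with few changes, under perturbations of $v$ at all scales. A Brownian argument shows that such a point cannot correlate with $v$, whereas the margin requires that it does.

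### 3.2 Both Hypotheses Are Needed

The next proposition, proved in Appendix D, shows that the large curvature comes from combining the two requirements.

**Proposition 1.** *(a) There is a monotone translation of all one-sided formulas with unit margin and curvature $O(\log n)$. (b) For each $m$, there is a width-one translation with unit margin and curvature $O(\log(mn))$ on one-sided CNFs with at most $m$ clauses of at most $n$ atoms each.*

*Remarks.* Part (a) is an existence statement, and the translation in (b) is log-sum-exp. The proof of Theorem 3 uses margin and curvature only on CNFs covered by (b) with $m=3nd$. At polynomial width, monotonicity therefore raises the curvature on the same formulas from logarithmic to nearly linear.

## 4 A Smooth Monotone Translation

We now keep the connectives of Li et al., and hence their dual variables, and change only the atomic costs. Call a width-one translation *max–min* if $L_{\alpha\wedge\beta}=\max(L_\alpha,L_\beta)$ and $L_{\alpha\vee\beta}=\min(L_\alpha,L_\beta)$. The construction is in Appendix E.

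**Theorem 4.** *There is an absolute constant $C$ such that the following translations of one-sided formulas exist. The bounds hold for formulas of any size and depth.*

*(a) For each $\varepsilon>0$, a monotone max–min translation $s^\varepsilon$ with $s^\varepsilon_\alpha\in C^2$ and*
$$|s^\varepsilon_\alpha-s_\alpha|\le\varepsilon,\qquad \|\nabla s_\alpha^\varepsilon\|_1\le7,\qquad \langle\nabla s_\alpha^\varepsilon,\mathbf 1\rangle=1,\qquad \kappa(s^\varepsilon_\alpha)\le \frac{Cn\log n}{\varepsilon}.$$

*(b) A monotone max–min translation $L$ with $L_\alpha\in C^1$ and*
$$S_\alpha^2\le L_\alpha\le CS_\alpha^2,\qquad \kappa(L_\alpha)\le Cn\log n.$$

*(c) A monotone width-two translation with the regularity and bounds of (b) that also satisfies $\langle\nabla L_\alpha,\mathbf 1\rangle\ge S_\alpha/C$.*

*Remarks.* The losses in (b) and (c) are exact and have unit margin. In particular, $\alpha\models\beta$ holds if and only if $L_\alpha\ge L_\beta$. In (c), every stationary point in $v$ satisfies the constraint. For each polynomial bound on the width, the optimal worst-case curvature of a monotone translation with unit margin lies between $\Omega(n/\log^5n)$ and $O(n\log n)$.

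A maximum of two smooth functions has no kink if they are tangent wherever they meet. Our atomic costs all meet tangentially. To arrange this, the cost of $v_i\le c$ depends on the whole vector $v$, though not on the formula.

## 5 Related Work

**Learning with constraints.** The semantic loss (Xu et al., 2018) is monotone but requires weighted model counting. Compositional alternatives and their logical properties are studied by Fischer et al. (2019), Ślusarz et al. (2023) and Capucci et al. (2026). Karalias et al. (2026) exhibit equivalent CNFs that give different gradient signals. Bellman & Giertz (1973) characterize max and min among scalar connectives, and Varnai & Dimarogonas (2020) show that a scalar conjunction cannot be sound, idempotent and smooth. Theorem 1 is a counterpart of the first result for vector states. Theorem 4 shows that the second does not prevent the loss itself from being smooth. We know of no earlier curvature bound for monotone translations of general width.

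**Smoothing.** Log-sum-exp smoothing is standard (Nesterov, 2005). Kornowski & Shamir (2022) prove a dimension-dependent lower bound for efficient black-box smoothing of Euclidean Lipschitz functions. Their model differs from ours, in which limited access to the formula is derived from the width. The envelope argument in Proposition 1(a) follows Kryštof (2018), with regularizations in the style of Lasry & Lions (1986). The staircase in Theorem 4 is the one behind the Lovász extension (Lovász, 1983). Merging nearly tied values by an isotonic operation is familiar from differentiable sorting (Blondel et al., 2020).

**Topological and probabilistic methods.** Wagstaff et al. (2022) use the Borsuk–Ulam theorem to bound the latent dimension of set encoders. Our proof of Theorem 2 uses the parametrization of Hobby & Rice (1965). The last step of Theorem 3 is in the spirit of the forward–backward martingale method of Naor et al. (2006).

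## 6 Conclusion

For one-sided constraints, the translation of Li et al. can be made smooth while staying exact and monotone. The price is nearly linear $\ell_\infty$ curvature, and no continuous compositional translation of polynomial width with the same monotonicity and margin avoids it. A factor of $\log^6n$ remains between our bounds, and we do not determine the optimal Euclidean curvature. The lower bound concerns the worst-case smoothness constant that enters convergence guarantees. It is not an iteration lower bound, and we have not tested the new costs in training.

## Appendix A. Proof of Theorem 1

We use two classical results. By the Borsuk–Ulam theorem, a continuous map from the boundary of a centrally symmetric convex body in $\mathbb R^{d+1}$ to $\mathbb R^d$ identifies two antipodal points. By Dilworth's theorem, a finite poset with no antichain of size $d+1$ is a union of at most $d$ chains.

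Identify the grid with $\{0,\dots,N\}^n$. For $x\models G$, let $\hat x$ be the least $z$ with $x_i\le c_{z_i}$ for all $i$. Every atom with a grid threshold has the same truth value at $x$ and at the grid point $\hat x$. For $z\ne0$ and $t\in[0,1]$, define the clauses
$$K_z(t)=\bigvee_{i:\,z_i>0}\big(v_i\le(1-t)c_{z_i}+t\,c_{z_i-1}\big),\qquad K_z=K_z(1).$$
Then $K_z\models K_z(t)$, and a point $x\models G$ violates $K_z$ exactly when $\hat x\ge z$.

An *up-set* will mean an upward closed set of grid points not containing $0$. Put
$$\alpha_U=G\wedge\bigwedge_{z\text{ minimal in }U}K_z,\qquad \ell(U,v)=L_{\alpha_U}(v).$$
Each formula in the theorem is equivalent to $\alpha_U$, where $U$ is its set of violating grid points.

Let $P(v)$ consist of those $z$ for which there are up-sets $U$ and $U\cup\{z\}$ with $\ell(U,v)\ne\ell(U\cup\{z\},v)$. Suppose $U$ and $U'$ agree on $P(v)$. We can pass from $U\cap U'$ to either of them through up-sets, adding single points in order of decreasing coordinate sum. None of these points is in $P(v)$, so $\ell(U,v)=\ell(U',v)$.

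It remains to exclude an antichain $z^0,\dots,z^d$ in $P(v)$. Given one, put
$$\gamma(t)=\bigwedge_{k=0}^dK_{z^k}(t_k),\qquad t\in[0,1]^{d+1}.$$
Its state is continuous in $t$. Hence some boundary point $t$ has $[\![\gamma(t)]\!]=[\![\gamma(\mathbf 1-t)]\!]$. Exchanging $t$ and $\mathbf 1-t$ if necessary, assume $t_k=1$. Write $z=z^k$, and let $U$ witness $z\in P(v)$. By compositionality, the formulas
$$\alpha_U\wedge(K_z\vee\gamma(t))\qquad\text{and}\qquad\alpha_U\wedge(K_z\vee\gamma(\mathbf 1-t))$$
have the same loss at $v$.

Consider $x\models\alpha_U$ that violates $K_z$. All grid points strictly above $z$ lie in $U$, so $\hat x=z$. For $l\ne k$ we have $z\not\ge z^l$, so $x$ satisfies $K_{z^l}$ and all its weakenings. Also, $x$ violates $K_z(1)$ and satisfies $K_z(0)$. The two displayed formulas are therefore equivalent to $\alpha_{U\cup\{z\}}$ and $\alpha_U$, respectively. By invariance, this contradicts the choice of $U$. ∎

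## Appendix B. Proof of Theorem 2

Choose $a<b$ such that $\alpha$ entails $a\le v_1\le b$. For $x\in\mathbb R^{d+1}$ with $\|x\|_1=b-a$, put $T_k=a+\sum_{l<k}|x_l|$ and
$$\gamma_x=\bigvee_{k=1}^{d+1}\big(v_1\ge T_k\ \wedge\ v_1\le T_k+\max(x_k,0)\big).$$
The syntax is fixed and the thresholds are continuous in $x$. By Borsuk–Ulam, $[\![\gamma_x]\!]=[\![\gamma_{-x}]\!]$ for some $x$. Moreover, $\gamma_x\vee\gamma_{-x}$ is equivalent to $a\le v_1\le b$. Evaluating at $v$, and writing $\approx$ for a difference of at most $\eta$, we get
$$L_\alpha\approx L_{\alpha\wedge(\gamma_x\vee\gamma_{-x})}=L_{\alpha\wedge(\gamma_x\vee\gamma_x)}\approx L_{\alpha\wedge(\gamma_x\wedge\gamma_x)}=L_{\alpha\wedge(\gamma_x\wedge\gamma_{-x})}.$$

In the last formula, lower every right endpoint in $\gamma_x$ and $\gamma_{-x}$ by $\delta>0$. Their $k$-th intervals then lie in $[T_k,T_{k+1})$, and at most one of the two is nonempty. The formula becomes unsatisfiable, so its loss is within $\eta$ of $L_\bot(v)$. Letting $\delta\to0$ finishes the proof. ∎

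## Appendix C. Proof of Theorem 3

By decreasing $c$, we may assume that $n$ is large. Use the notation of Appendix A with the two thresholds $c_0=0$ and $c_1=\sqrt{6\ln n}$. The grid is $\{0,1\}^n$, and we write $|z|=\sum_iz_i$. Since $0\notin P(v)$, Theorem 1 gives $|P(v)|\le nd$. The map $v\mapsto P(v)$ is Borel, because the losses are continuous.

Let $\kappa$ be the largest curvature of $\ell(U,\cdot)$ over up-sets with at most $2nd$ minimal elements. The corresponding CNFs have at most $3nd$ clauses. We may assume $\kappa<\infty$.

### C.1 Tangency

**Proposition 2.** *If up-sets $U\subseteq U'$ agree on $P(v')$, then for every $v$,*
$$\ell(U',v)-\ell(U,v)\le2\kappa\|v-v'\|_\infty^2.$$

*Proof.* Replace each of $U,U'$ by the upward closure of its intersection with $P(v)\cup P(v')$. This preserves the inclusion and the losses at $v$ and $v'$, and leaves at most $2nd$ minimal elements. Now $D=\ell(U',\cdot)-\ell(U,\cdot)$ has curvature at most $2\kappa$. It is nonnegative by monotonicity, and $D(v')=0$. Hence
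$$D(v)\le\Delta^2_{v-v'}D(v')\le2\kappa\|v-v'\|_\infty^2.\qquad∎$$

### C.2 A point that persists at all scales

Let $J=\lceil\log_2(n+1)\rceil$, so that $n<2^J\le2n$.

**Proposition 3.** *Let $v\models G$ have a coordinate that is at least 1. Let $v^0,\dots,v^J$ satisfy*
$$\sum_{j=0}^J2^j\cdot2\kappa\|v-v^j\|_\infty^2<1.\tag{2}$$
*Then there are $y\in P(v)$ and $y^j\in P(v^j)$ such that*
$$\langle y,v\rangle\ge\#\{i:v_i\ge1\},\qquad \|y^j-y\|_1<2^{J-j}\quad(0\le j\le J).$$

*Proof.* Let $A$ and $B$ be the indicator vectors of $\{i:v_i\ge1\}$ and $\{i:v_i>0\}$. Put
$$U^-=\{z:z\not\le B\},\qquad Q=\{z:A\le z\le B\}.$$
Every $y\in Q$ has $\langle y,v\rangle\ge|A|$. If $R$ is upward closed within $Q$, then $U^-\cup R$ is an up-set, and we write $\phi(R)=\ell(U^-\cup R,v)$.

The point $v$ satisfies $\alpha_{U^-}$. The formula $\alpha_{U^-\cup Q}$ entails $K_A$, and $S_{K_A}(v)\ge1$. The margin therefore gives
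$$\phi(Q)-\phi(\emptyset)\ge1.\tag{3}$$

For each $j$, divide $[0,2^J)$ into $2^j$ dyadic intervals of length $2^{J-j}$. For such an interval $I=[a,b)$, define
$$R_I=\{z\in Q:\ |z|\ge a,\ \text{and no }p\in P(v^j)\text{ has }p\ge z\text{ and }|p|<b\}.$$
This set is upward closed within $Q$. Any $p\in P(v^j)\cap R_I$ has $|p|\ge b$.

Grow $R$ from $\emptyset$ to $Q$ in rounds $k=2^J-1,\dots,0$. Round $k$ has two steps:

1. Add, one at a time, the sets $R_I$ of all dyadic intervals with right endpoint $b=k+1$.
2. Add all remaining $z\in Q$ with $|z|=k$.

At the start of round $k$, all points of $Q$ with $|z|>k$ are present. Thus $R$ stays upward closed within $Q$. Also, adding $R_I$ for an interval of generation $j$ adds no new point of $P(v^j)$. By Proposition 2, it raises $\phi$ by at most $2\kappa\|v-v^j\|_\infty^2$.

By (2), all additions in Step 1 together raise $\phi$ by less than 1. By (3), Step 2 changes $\phi$ in some round $k$. It must then add a point $y\in P(v)\cap Q$ with $|y|=k$.

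Every dyadic interval $I=[a,b)$ containing $k$ has been processed by that time, so $y\notin R_I$. For the interval of generation $j$, this gives $y^j\in P(v^j)$ with $y^j\ge y$ and $|y^j|<b\le k+2^{J-j}$. ∎

### C.3 Persistent points do not correlate with the input

Let $X(t)$ be standard Brownian motion in $\mathbb R^n$. Set
$$t_{-1}=1,\qquad t_0=\frac1{2+12\kappa(J+1)\ln n},\qquad t_j=2^{-j}t_0\quad(0\le j\le J).$$
For $-1\le j\le J$, define
$$v=X(1),\qquad v^j=X(1)-X(t_j),\qquad \xi_j=X(t_j)/t_j.$$
Put $P_{-1}=\{0\}$ and $P_j=P(v^j)$ for $j\ge0$. Two independence facts hold for $0\le j\le J$.

- The vector $\xi_j\sim N(0,I/t_j)$ is independent of $(v^j,v^{j-1})$, since these depend only on increments after time $t_j$.
- The vector $\xi_{j-1}-\xi_j\sim N(0,(1/t_j-1/t_{j-1})I)$ is independent of $(v,v^{j-1})$. Indeed, its covariance with $X(t)$ is $I-I=0$ for every $t\ge t_{j-1}$.

Let $\lambda^2=2\ln\big(8(J+1)(nd)^2\big)$. Condition on the respective pair of points, apply the Gaussian tail bound $e^{-\lambda^2/2}$, and take a union bound. With probability at least $3/4$, for all $0\le j\le J$,
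$$\begin{aligned}
\langle p-p',\xi_j\rangle&\le\lambda\|p-p'\|_2/\sqrt{t_j}&&\text{for all }p\in P_j,\ p'\in P_{j-1},\\
\langle p-p',\xi_{j-1}-\xi_j\rangle&\le\lambda\|p-p'\|_2/\sqrt{t_j}&&\text{for all }p\in P(v),\ p'\in P_{j-1}.
\end{aligned}\tag{4}$$

Except with probability $2(J+2)/n^2$, we have $\|X(t_j)\|_\infty^2\le6t_j\ln n$ for all $-1\le j\le J$. Since $\Pr[N(0,1)\ge1]>0.15$, at least $n/10$ coordinates of $v$ are at least 1 with probability $1-o(1)$. Fix an outcome with all three properties.

Then $v\models G$, and the left side of (2) is at most $12\kappa(J+1)t_0\ln n<1$. Take $y,y^0,\dots,y^J$ from Proposition 3, and put $y^{-1}=0$. Note that $y^J=y$ and $\xi_{-1}=v$. Telescoping $\langle y-y^j,\xi_j\rangle$ gives
$$\langle y,v\rangle=\sum_{j=0}^J\Big(\langle y-y^{j-1},\xi_{j-1}-\xi_j\rangle+\langle y^j-y^{j-1},\xi_j\rangle\Big).$$

On $\{0,1\}^n$, squared Euclidean distance equals $\ell_1$ distance. Hence both $\|y-y^{j-1}\|_2^2$ and $\|y^j-y^{j-1}\|_2^2$ are at most $4\cdot2^{J-j}$. For $j\ge1$ this follows from Proposition 3, and for $j=0$ from $n<2^J$. By (4),
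$$\frac n{10}\le\langle y,v\rangle\le4(J+1)\lambda\sqrt{2n/t_0}.$$
Therefore
$$2+12\kappa(J+1)\ln n=\frac1{t_0}\ge\frac n{3200(J+1)^2\lambda^2}.$$
Since $J=O(\log n)$ and $\lambda^2=O(\log(nd))$, the theorem follows. ∎

## Appendix D. Proof of Proposition 1

(a) Let $p=\max(2,\ln n)$ and $\Lambda=2e^2(p-1)$. Then $\|h\|_\infty\le\|h\|_p\le e\|h\|_\infty$. We use the following inequality, valid for $p\ge2$ (Ball et al., 1994):
$$\|x+h\|_p^2+\|x-h\|_p^2\le2\|x\|_p^2+2(p-1)\|h\|_p^2.$$
For $s=s_\alpha$, put
$$f^+(v)=\inf_x\{s(x)+\|v-x\|_p^2\},\qquad f^-(v)=\sup_x\{s(x)-\|v-x\|_p^2\}-\tfrac12.$$
The inequality gives $\Delta_h^2f^+\le\Lambda\|h\|_\infty^2$ and $\Delta_h^2f^-\ge-\Lambda\|h\|_\infty^2$. Since $s$ is 1-Lipschitz in $\ell_\infty$,
$$s-\tfrac12\le f^-\le s-\tfrac14\le f^+\le s.$$

Let $\mathcal F$ be the class of functions $g\le f^+$ with $\Delta_h^2g\ge-\Lambda\|h\|_\infty^2$ for all $h$. It contains $f^-$, and it contains its own pointwise supremum $F$. For fixed $h$, it also contains
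$$\tfrac12\big(F(\cdot+h)+F(\cdot-h)-\Lambda\|h\|_\infty^2\big).$$
This function is therefore at most $F$, which says $\Delta_h^2F\le\Lambda\|h\|_\infty^2$. Thus $\kappa(F)\le\Lambda$.

The map $s\mapsto F$ preserves order and commutes with shifting the argument and adding constants. So $F$ is 1-Lipschitz, and $L_\alpha=2F$ is a monotone translation. It has unit margin because $s-\frac12\le F\le s$.

(b) Evaluate atoms as $v_i-c$, conjunction as $\omega^{-1}\ln\sum_k e^{\omega a_k}$, and disjunction as $-\omega^{-1}\ln\sum_k e^{-\omega a_k}$, with $\omega=2\ln(mn)$. On the stated CNFs, the result lies between $s_\alpha-(\ln n)/\omega$ and $s_\alpha+(\ln m)/\omega$. Twice the result thus has unit margin. In a direction with $\|u\|_\infty\le1$, each of the two layers contributes $\pm\omega$ times a variance of numbers in $[-1,1]$ to the second derivative. The curvature is $O(\omega)$. ∎

## Appendix E. Proof of Theorem 4

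Primes on functions of $v$ denote derivatives in a direction $u$ with $\|u\|_\infty\le1$. All implied constants are absolute. Let $\eta=1/(8n)$, and let $\bar v$ be the mean of the coordinates of $v$.

### E.1 A staircase and a smooth clock

For $k\in\mathbb Z$, put
$$\tau_k(v)=\min\Big\{t:\sum_i\lfloor v_i+t\rfloor\ge k\Big\},\qquad z_k(v)=\lfloor v+\tau_k\mathbf 1\rfloor.$$
Both sequences are nondecreasing in $k$, with $\tau_{k+n}=\tau_k+1$ and $z_{k+n}=z_k+\mathbf 1$. Each $\tau_k$ is 1-Lipschitz in $\ell_\infty$, and
$$k/n=\bar v+\tau_k+O(1).\tag{5}$$
If $\tau_k<\tau_{k+1}$, then $z_k$ is locally constant in $v$. Indeed, for $t$ strictly between these times, $z_k=\lfloor v+t\mathbf 1\rfloor$ has coordinate sum $k$, and $v+t\mathbf 1$ has no integer coordinate.

We need a smooth clock that stops on the short steps of this staircase.

**Proposition 4.** *There are $C^2$ functions $Y_k(v)$, $k\in\mathbb Z$, such that:*

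1. *$Y_k\le Y_{k+1}$, with equality whenever $\tau_{k+1}-\tau_k\le\eta$;*
2. *$Y_k=\tau_k-k/(2n)+O(1)$ and $Y_k(v+t\mathbf 1)=Y_k(v)-t$;*
3. *$|Y_k'|\le1$ and $|Y_k''|=O(n\log n)$.*

*Proof.* We first smooth $\tau_k$. Let $\omega=\ln(4n)/\eta$ and $\rho(x)=\mathbb E\lfloor x+\zeta/\omega\rfloor$, where $\zeta$ is standard logistic with density $f$. Then $\rho'(x)=\omega\sum_{m\in\mathbb Z}f(\omega(m-x))>0$. Since $|f'|\le f$, we have $|\rho''|\le\omega\rho'$. Moreover, $\sum_{m\ge0}\Pr[\zeta>\omega(\eta+m)]\le1/(2n)$, so
$$\rho(x+\eta)\ge\lfloor x\rfloor-\tfrac1{2n},\qquad\rho(x-\eta)\le\lfloor x\rfloor+\tfrac1{2n}.$$

Define $q_k(v)$ by $\sum_i\rho(v_i+q_k)=k-\frac12$. The last two inequalities give $|q_k-\tau_k|\le\eta$. The sequence $q_k$ is increasing, and $q_{k+n}=q_k+1$. Implicit differentiation, with $\rho'$ and $\rho''$ evaluated at $v_i+q_k$, gives
$$\sum_i\rho'\cdot(u_i+q_k')=0,\qquad\sum_i\rho''\cdot(u_i+q_k')^2+q_k''\sum_i\rho'=0.$$
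Hence $|q_k'|\le1$ and $|q_k''|\le4\omega$.

Next we take a smooth running maximum. Put $x_l=q_l-l/(2n)$ and $p=3+\lceil\ln n\rceil$. Define $Y_k$ as the unique solution of
$$\sum_{l\le k}w_l^p=\eta^p,\qquad w_l=\max(x_l-Y_k,0).$$
Then $\max_{l\le k}x_l-\eta\le Y_k\le\max_{l\le k}x_l$. Since $x_{l+n}=x_l+\frac12$, only the $n$ indices $k-n<l\le k$ contribute. It follows that $x_k-\eta\le Y_k\le x_k+\frac12$. This and the defining equations give property 2.

Adding a term cannot decrease the solution, so $Y_k\le Y_{k+1}$. If $\tau_{k+1}-\tau_k\le\eta$, then
$$x_{k+1}\le x_k+3\eta-4\eta\le Y_k.$$
The added term then vanishes, which proves property 1.

By the implicit function theorem, $Y_k$ is $C^2$. Its first derivative is the average of the $x_l'$ with weights $w_l^{p-1}$, so $|Y_k'|\le1$. Differentiating again gives
$$|Y_k''|\le4\omega+4p\,\frac{\sum_lw_l^{p-2}}{\sum_lw_l^{p-1}}.$$
The denominator is at least $\eta^{p-1}$, because $w_l\le\eta$. By Hölder's inequality, the numerator is at most $n^{2/p}\eta^{p-2}\le e^2\eta^{p-2}$. This proves property 3. ∎

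### E.2 Proof of part (a)

For $\sigma=k+\theta$ with $k\in\mathbb Z$ and $0\le\theta<1$, define
$$\Gamma_v(\sigma)=z_k+\frac\sigma n\mathbf 1,\qquad Z_v(\sigma)=4\big((1-\theta)Y_k+\theta Y_{k+1}\big)+3\bar v.$$
Each coordinate of $\Gamma_v$ increases in $\sigma$ at rate at least $1/n$, possibly with jumps. The function $Z_v$ is continuous and nondecreasing. By (5) and Proposition 4, both $Z_v(\sigma)$ and every coordinate of $\Gamma_v(\sigma)-v$ equal $2\tau_k+\bar v+O(1)$. Thus, for an absolute constant $C_0>0$,
$$\|\Gamma_v(\sigma)-v-Z_v(\sigma)\mathbf 1\|_\infty\le C_0.\tag{6}$$
Set
$$\sigma_\alpha(v)=\sup\{\sigma:\Gamma_v(\sigma)\models\alpha\},\qquad\tilde s_\alpha(v)=-Z_v(\sigma_\alpha(v)).$$

**Logic.** Solution sets are downward closed, so the satisfying $\sigma$ form a half-line with a finite endpoint. Hence $\tilde s$ is monotone and obeys the max–min rules. For an atom, $\sigma_\alpha$ is $n$-Lipschitz in the threshold, so the atomic cost is continuous in the threshold.

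**Accuracy.** Apply (1) and (6) as $\sigma$ approaches $\sigma_\alpha$ from each side. This gives $|\tilde s_\alpha-s_\alpha|\le C_0$. Also $\Gamma_{v+t\mathbf 1}=\Gamma_v$ and $Z_{v+t\mathbf 1}=Z_v-t$, so $\tilde s_\alpha(v+t\mathbf 1)=\tilde s_\alpha(v)+t$.

**Smoothness.** Fix $v^\circ$. Let $\Omega$ be the union of the intervals $[k,k+1)$ with $\tau_k(v^\circ)<\tau_{k+1}(v^\circ)$. By periodicity in $k$, there is a single neighborhood of $v^\circ$ in which:

- $\Gamma_v=\Gamma_{v^\circ}$ on $\Omega$;
- $\tau_{k+1}-\tau_k\le\eta$ for all other $k$, so $Z_v$ is constant on every interval disjoint from $\Omega$.

By the first fact, no point of $\Omega$ lies strictly between $\sigma_\alpha(v)$ and $\sigma_\alpha(v^\circ)$. By the second,
$$\tilde s_\alpha(v)=-Z_v(\sigma_\alpha(v^\circ))$$
throughout the neighborhood. The argument of $Z_v$ is now fixed. Proposition 4 therefore shows that $\tilde s_\alpha$ is $C^2$, with $|\tilde s_\alpha'|\le7$ and $|\tilde s_\alpha''|=O(n\log n)$.

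Finally, put $\delta=\varepsilon/C_0$ and $s_\alpha^\varepsilon(v)=\delta\,\tilde s_{\alpha/\delta}(v/\delta)$, where $\alpha/\delta$ has all thresholds divided by $\delta$. ∎

### E.3 Proof of parts (b) and (c)

Fix a smooth function $b$ that equals 0 on $(-\infty,1]$, equals 1 on $[3,\infty)$, and has positive derivative on $(1,3)$. For $j\in\mathbb Z$ and $r\in\{0,1\}$, put $\varepsilon_j=2^j/10$ and
$$B_{j,\alpha}=b\big(2^{-j}s_\alpha^{\varepsilon_j}\big),\qquad E^r_\alpha=\sum_{j\equiv r\ (\mathrm{mod}\ 2)}4^jB_{j,\alpha}.$$
By part (a),
$$B_{j,\alpha}=0\ \text{ if }s_\alpha\le0.9\cdot2^j,\qquad B_{j,\alpha}=1\ \text{ if }s_\alpha\ge3.1\cdot2^j.\tag{7}$$
The series therefore converge locally uniformly in $v$ and in the thresholds. Each $E^r$ is monotone and lies between two positive absolute multiples of $S^2$.

**Max–min rules.** Each $B_j$ obeys them. By (7), $B_{j,\alpha}<1$ forces $B_{j',\alpha}=0$ for all $j'\ge j+2$. At a fixed $v$, the sequences $(B_{j,\alpha})_{j\equiv r}$ of any two formulas are thus comparable coordinatewise. Hence $E^r$ obeys the rules too.

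**Curvature.** Near a point with $s_\alpha>0$, at most two terms are nonconstant, and they have $2^j=\Theta(s_\alpha)$. By the chain rule and part (a), each has first derivative $O(s_\alpha)$ and second derivative $O(n\log n)$. Where $s_\alpha\le0$, the gradient exists and vanishes, because $0\le E_\alpha^r=O(S_\alpha^2)$. So $E^r_\alpha$ is $C^1$.

Along a line in direction $u$, the derivative is continuous, vanishes outside $\{s_\alpha>0\}$, and is $O(n\log n)$-Lipschitz on each component of that set. It is therefore $O(n\log n)$-Lipschitz on the whole line. A constant multiple of $E^0$ proves (b).

**Stationary points.** For (c), use the state $(E^0,E^1)$ and let $L$ be a constant multiple of $E^0+E^1$. Every term has nonnegative derivative in direction $\mathbf 1$. If $s_\alpha(v)>0$, choose $j$ with $2^{-j}s_\alpha(v)\in[1.2,2.4]$. The argument of $b$ in the $j$-th term lies in $[1.1,2.5]$. That term's derivative in direction $\mathbf 1$ is at least $2^j\min_{[1.1,2.5]}b'=\Omega(S_\alpha(v))$. ∎
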